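# SOLVABILITY OF HIERARCHICAL ZERO POINT PROBLEMS AND UNIVERSALITY OF THE SHRINKING PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $E$ be a reflexive Banach space of dimension at least three, and let $G$ be a maximal monotone operator defined on all of $E$. We consider the variational inequality for $G$ over the zero set of a maximal monotone operator $A$ which is accessible through its values and resolvents. We prove that some iterative method converges strongly to a solution, whenever one exists, if and only if $G$ has a rotundity property and the property $(S)_+$ away from its own zeros. Sufficiency is proved with the shrinking projection method with allowable ranges. Necessity holds for all methods, including randomized methods with exact resolvents. In particular, the nearest zero can be approximated strongly exactly when $E$ is strictly convex and has the Kadec–Klee property, and no such method in $\mathbb R^3$ converges to a minimizer of least $\ell^1$ norm for every smooth convex function having a minimizer. For separable $E$, inexact resolvents and zero sets in a fixed bounded set, we also prove that a shrinking method solves every hereditary selection problem which any deterministic method solves.

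**KEYWORDS:** Shrinking projection method, allowable range, maximal monotone operator, bilevel optimization, Kadec–Klee property

**AMS Subject Classification:** 47H05, 47J25, 46B20, 90C25.

## 1. Introduction

The shrinking projection method goes back to Takahashi, Takeuchi and Kubota [19] in 2008. Kimura [13] admitted errors in its projections in 2012, and Takeuchi [20] replaced the projections by allowable ranges in 2019. In 2025, Ibaraki and Kajiba [10] applied Takeuchi's idea to the resolvents of types (P), (Q) and (R). Their result for the resolvent $P_r$ of type (P) reads as follows.

**Theorem 1.1** ([10]). *Suppose that $E$ is reflexive, smooth and strictly convex, with the Kadec–Klee property. Let $A\subset E\times E^*$ be maximal monotone with $A^{-1}0\ne\emptyset$, and let $r_n>0$ with $\liminf_n r_n>0$. Starting from $x_0,u_1\in E$ and $C_1=E$, put*

$$
\begin{aligned}
y_n&=P_{r_n}u_n,\qquad C_{n+1}=\{z\in C_n:\langle y_n-z,J(u_n-y_n)\rangle\ge0\},\\
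u_{n+1}&\in D_{n+1}=\{y\in C_n:\|x_0-y\|\le\operatorname{dist}(x_0,C_{n+1}),\ y\ne u_n\}.
\end{aligned}
$$

*If no $D_n$ is empty, then $\{u_n\}$ converges strongly to the zero of $A$ nearest to $x_0$. If $D_k$ is empty, then $u_{k-1}$ is a zero of $A$.*

This theorem selects a particular zero. The hypotheses on the norm are the classical ones for the convergence of best approximations [8, 21], and they also occur in Kido's theorem on resolvents [12]. Could a different method do without them? More generally, which zeros can be selected at all?

The usual way to prescribe a zero is a second monotone operator $G$. For a closed convex set $C$, let

$$
VI(C,G)=\{x\in C:\text{there is }g\in Gx\text{ with }\langle z-x,g\rangle\ge0\text{ for all }z\in C\}.
$$

The *hierarchical zero point problem* is to find a point of $VI(A^{-1}0,G)$. For $G=\partial\omega$ and $A=\partial f$, it is the simple bilevel problem of minimizing $\omega$ over the minimizers of $f$.

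In a Hilbert space, Yamada [22] obtained strong convergence for strongly monotone Lipschitz $G$. For merely convex $\omega$ in finite dimensions, Cabot [6] and Solodov [18] gave methods whose distance to the solution set tends to zero. Convergence of the whole sequence or trajectory has been obtained under further assumptions, such as conditions linking the parameters to the growth of $f$; see [1, 6].

On the negative side, Bolte and Pauwels [4] constructed convex problems on which several particular methods diverge. Zhang, Chen, Xu and Zhang [23] showed that zero-respecting first-order methods cannot approximate the bilevel optimal value within a prescribed number of steps. Neumann [15] determined the computational difficulty of finding fixed points of nonexpansive mappings in a Hilbert space. These results do not decide whether some convergent method exists for a given $G$.

We settle this question for everywhere defined $G$. Consider the following conditions at each point $x\notin G^{-1}0$.

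* **(G1)** There are no $e\ne0$ and $g_\pm\in G(x\pm e)$ with $\langle e,g_+\rangle=\langle e,g_-\rangle=0$.
* **(G2)** If $x_j\rightharpoonup x$, $g_j\in Gx_j$ and $\limsup_j\langle x_j-x,g_j\rangle\le0$, then $x_j\to x$.

Condition (G2) is Browder's property $(S)_+$ [5], required only away from the zeros of $G$. The word *method* is defined in Section 2. It allows exact values and resolvents of $A$, unlimited memory and arbitrary rules.

**Theorem 1.2.** *Let $E$ be a reflexive Banach space with $\dim E\ge3$, and let $G\subset E\times E^*$ be maximal monotone with $D(G)=E$. Then the following are equivalent.*

* (i) *$G$ satisfies* (G1) *and* (G2).
* (ii) *There is a deterministic method which converges strongly to a point of $VI(A^{-1}0,G)$ for every maximal monotone $A$ for which this set is nonempty.*
* (iii) *There is a randomized method which does so almost surely for every $A=\partial f$, where $f\ge0$ is continuous and convex and $\{f=0\}$ is a point, a segment or a triangle.*

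*If* (G1) *fails, then* (iii) *fails even for weak convergence.*

The method in (ii) is a shrinking projection method with allowable ranges and restarts, obtained by adapting [10, 20] (Section 3). The main work is the implication from (iii) to (i) (Section 4). It uses the idea of a resisting oracle, due to Nemirovsky and Yudin [14]. The additional difficulty is that an exact resolvent can certify that a point is a zero.

In Section 5, we prove a universality theorem for general selection problems with inexact resolvents. Its proof adapts the locking sequences of Blum and Blum [3]; see also Fulk [9]. Section 6 treats nearest zeros and bilevel minimization. Section 7 gives examples and shows that the assumption $\dim E\ge3$ is needed.

## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space and $J$ is its duality mapping. The *Kadec–Klee property* means that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Every reflexive space has an equivalent norm which is smooth, strictly convex and has this property; see [7].

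When the norm is smooth and strictly convex, a maximal monotone $A$ has the everywhere defined resolvents

$$
P_r=(I+rJ^{-1}A)^{-1},\qquad Q_r=(J+rA)^{-1}J\qquad(r>0)
$$

of types (P) and (Q). We call $y$ an *$\varepsilon$-approximation of $P_ru$* if $\operatorname{dist}(J(u-y)/r,Ay)\le\varepsilon$; compare [17]. For $\varepsilon=0$, this means $y=P_ru$.

The letter $G$ always denotes a maximal monotone operator with $D(G)=E$, and $M=G^{-1}0$. We use the following standard facts; see [2, 16].

* $M$ is closed and convex. $G$ is locally bounded, with convex weakly compact values.
* If $z_n\to z$ and $g_n\in Gz_n$, then a subsequence of $\{g_n\}$ converges weakly to an element of $Gz$. We call this the *closedness* of $G$.
* If $C$ is nonempty, bounded, closed and convex, then $VI(C,G)$ is nonempty and convex.

We call the element $g$ in the definition of $VI(C,G)$ a *multiplier*. Clearly

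$$
VI(C,G)\cap C'\subset VI(C',G)\qquad\text{if }C'\subset C. \tag{2.1}
$$

If $a,b\in VI(C,G)$ have multipliers $g_a,g_b$, then $0\le\langle b-a,g_a\rangle\le\langle b-a,g_b\rangle\le0$. Hence

$$
\langle b-a,g_a\rangle=\langle b-a,g_b\rangle=0. \tag{2.2}
$$

So (G1) implies that $VI(C,G)$ has at most one point when $C\cap M=\emptyset$.

**Definition 2.1.** A *query* is a proper lower semicontinuous function $p:E\to\,]-\infty,\infty]$ which is strictly convex on its domain and tends to $\infty$ as $\|x\|\to\infty$. Its minimizer $u$ is its *center*.

For an input $A$, there is at most one $y$ with $0\in Ay+\partial p(y)$. The *reply* consists of $y$ and the set $Ay$, or of the information that no such $y$ exists. If the input is a continuous convex function $f\ge0$ and $A=\partial f$, then $y$ is the minimizer of $f+p$, and the reply also contains $f(y)$.

The indicator function of $\{u\}$ is a query which returns $Au$. For any equivalent smooth and strictly convex norm, the queries

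$$
p(x)=\frac1{2r}\|x-u\|^2,\qquad p(x)=\frac1{2r}\bigl(\|x\|^2-2\langle x,Ju\rangle\bigr)
$$

return $P_ru$ and $Q_ru$. A resolvent of type (R) is conjugate to one of type (Q) on $E^*$ [10, Section 5], so it is covered by applying our results to $E^*$.

**Definition 2.2.** A *deterministic method* chooses its $n$th query as a function of the earlier replies, and an output $x_n\in E$ as a function of the first $n$ replies. These functions are arbitrary and may depend on $E$ and $G$. Convergence of the method means convergence of $\{x_n\}$.

A *randomized method* is a family of deterministic methods indexed by a probability space. For each input under consideration, the centers $u_n$, the reply points $y_n$ and the outputs $x_n$ are required to be Borel measurable.

## 3. Approximation theorem for hierarchical problems

Neither the problem nor (G1) and (G2) change under renorming. In this section, we therefore assume that the norm is smooth and strictly convex and has the Kadec–Klee property.

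Let $X$ be a nonempty bounded closed convex set of diameter $d$. Let $\inf_nr_n>0$, $\varepsilon_n\ge0$ and $r_n\varepsilon_n\to0$. Given $u_n\in X$ and an $\varepsilon_n$-approximation $y_n$ of $P_{r_n}u_n$, put $C_1=X$ and

$$
C_{n+1}=\{z\in C_n:\langle y_n-z,J(u_n-y_n)\rangle\ge-r_n\varepsilon_n(\|u_n-y_n\|+d)\}. \tag{3.1}
$$

The first lemma is an inexact version of [10, Lemma 3.2].

**Lemma 3.1.** *Let $A$ be maximal monotone. Each $C_n$ is closed and convex and contains $A^{-1}0\cap X$. If $u_n\to u\in\bigcap_nC_n$, then $u\in A^{-1}0$.*

*Proof.* The sets are clearly closed and convex. Put $\nu_n=\|u_n-y_n\|$, and take $b_n\in Ay_n$ with $\|J(u_n-y_n)-r_nb_n\|\le r_n\varepsilon_n$. If $z\in A^{-1}0\cap X$, then $\langle y_n-z,b_n\rangle\ge0$ and $\|y_n-z\|\le\nu_n+d$. So $z$ satisfies the inequality in (3.1).

Next, $u\in C_{n+1}$ gives

$$
\nu_n^2\le(\|u_n-u\|+r_n\varepsilon_n)\nu_n+r_n\varepsilon_nd .
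$$

Hence $\nu_n\to0$, $y_n\to u$ and $b_n\to0$. The graph of $A$ is closed, so $0\in Au$. □

For a nonempty bounded closed convex set $C$ and $\delta\ge0$, define the *allowable range* $R(C,\delta)$ as follows. If $C\cap M\ne\emptyset$, let

$$
R(C,\delta)=\{y\in C\cap M:\|y\|\le\operatorname{dist}(0,C\cap M)+\delta\}.
$$

If $C\cap M=\emptyset$, let

$$
R(C,\delta)=\{y\in C:\text{there is }g\in Gy\text{ with }\langle y-z,g\rangle\le\delta\text{ for all }z\in C\}.
$$

In both cases $R(C,\delta)\neq\emptyset$.

**Lemma 3.2.** *Assume* (G1) *and* (G2)*. Let $\{C_n\}$ be a decreasing sequence of nonempty bounded closed convex sets with intersection $C$. Let $\delta_n\to0$ and $u_n\in R(C_n,\delta_n)$. Then $\{u_n\}$ converges strongly to a point of $VI(C,G)$. If $C\cap M\ne\emptyset$, the limit is the point of least norm in $C\cap M$.*

*Proof.* Suppose that $C\cap M\neq\emptyset$, and let $u$ be its point of least norm. Then $u\in VI(C,G)$ with multiplier $0$. We have $\limsup_n\|u_n\|\le\|u\|$, and all weak cluster points of $\{u_n\}$ lie in $C\cap M$. Hence $u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$. Thus $u_n\to u$.

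Suppose that $C\cap M=\emptyset$. By weak compactness, $C_n\cap M=\emptyset$ for large $n$. Take $g_n\in Gu_n$ as in the definition of the range. If $u_{n_i}\rightharpoonup x$, then $x\in C$ and $\langle u_{n_i}-x,g_{n_i}\rangle\le\delta_{n_i}$. By (G2), $u_{n_i}\to x$, and the closedness of $G$ gives $x\in VI(C,G)$. By (G1), this set has only one point. So the whole sequence converges strongly. □

**Theorem 3.3.** *Assume* (G1) *and* (G2)*. Let $A$ be maximal monotone, and let $\delta_n\ge0$ with $\delta_n\to0$. Starting from $C_1=X$, choose $u_n\in R(C_n,\delta_n)$, take an $\varepsilon_n$-approximation $y_n$ of $P_{r_n}u_n$, and define $C_{n+1}$ by* (3.1)*. Stop if $C_{n+1}=\emptyset$.*

* (i) *If $A^{-1}0\cap X\ne\emptyset$, the procedure does not stop, and $\{u_n\}$ converges strongly to a point of $VI(A^{-1}0\cap X,G)$. If $A^{-1}0\cap X\cap M\neq\emptyset$, the limit is the point of least norm in this set.*
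* (ii) *If $A^{-1}0\cap X=\emptyset$, the procedure stops.*

*Proof.* Suppose that the procedure does not stop, and put $C=\bigcap_nC_n$. By Lemma 3.2, $u_n\to u\in VI(C,G)$. By Lemma 3.1, $u\in A^{-1}0\cap X\subset C$. This proves (ii). In case (i), no $C_n$ is empty, and the assertions follow from (2.1) and Lemma 3.2. □

**Corollary 3.4.** *Under* (G1) *and* (G2)*, statement* (ii) *of Theorem 1.2 holds in every dimension, with a method using only resolvents of type* (P)*.*

*Proof.* Put $Z=A^{-1}0$. For each $m\in\mathbb N$, consider a copy of the procedure of Theorem 3.3 with $X=X_m=\{z:\|z\|\le m\}$. Visit the copies in the order $1;\,1,2;\,1,2,3;\dots$, skipping those which have stopped. On a visit to copy $m$, resume it and output its successive points $u_n$. Leave it when it stops or has just output a point of norm greater than $m-1$.

Suppose that some visit lasts forever. Then the outputs converge to a point $u\in VI(Z\cap X_m,G)$ with $\|u\|\le m-1$. Since $Z$ is convex and $u$ is interior to $X_m$, we get $u\in VI(Z,G)$.

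It remains to see that this happens when $VI(Z,G)\ne\emptyset$. Let $z$ be the point of least norm in $Z\cap M$ if this set is nonempty, and the unique point of $VI(Z,G)$ otherwise. Fix $m>\|z\|+1$. By Theorem 3.3 and (G1), copy $m$ converges to $z$. So all its sufficiently late points have norm less than $m-1$. If every visit were finite, this copy would be resumed infinitely often and eventually never left, a contradiction. □

## 4. Nonexistence theorem for arbitrary methods

Let $F\subset E$ be a closed bounded segment, possibly a point, and put

$$
T(q)=\operatorname{conv}(\{q\}\cup F)\qquad(q\in E).
$$

We shall use an auxiliary norm $|\cdot|\le\|\cdot\|$, not necessarily equivalent to $\|\cdot\|$. For a compact convex set $K$, write $d_K(x)=\min_{z\in K}|x-z|$. This function is continuous and convex and vanishes exactly on $K$. Moreover,

$$
d_{T(q)}\le d_F\le d_{T(q)}+d_F(q). \tag{4.1}
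$$

Topological words refer to $\|\cdot\|$ unless stated otherwise.

We need three lemmas. The first two show that the solution over $T(q)$ is stable under small changes of a fixed $q$, but does not settle as $q$ approaches $F$.

**Lemma 4.1.** *For every open set $U$, the set $\{q\in E:VI(T(q),G)\subset U\}$ is open.*

*Proof.* Let $q_n\to q$ and $z_n\in VI(T(q_n),G)\setminus U$, with multipliers $g_n$. Along a subsequence, $z_n\to z\in T(q)\setminus U$ and $g_n\rightharpoonup g\in Gz$. The inequalities $\langle q_n-z_n,g_n\rangle\ge0$ and $\langle y-z_n,g_n\rangle\ge0$ for $y\in F$ pass to the limit. So $z\in VI(T(q),G)$. Thus the complement of the set is closed. □

**Lemma 4.2.** *Suppose that* (G1) *or* (G2) *fails. Then there are $F$, $|\cdot|$ and open sets $U_0,U_1$ with the following properties.*

* (i) *For each $i\in\{0,1\}$ and $\eta>0$, there is $q$ with $d_F(q)<\eta$ and $VI(T(q),G)\subset U_i$.*
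* (ii) *A sequence with infinitely many terms in each of $U_0$ and $U_1$ does not converge strongly to a point of $F$.*

*If* (G1) *fails, the sets $U_i$ can be taken weakly open, and such a sequence does not converge weakly.*

*Proof.* Let $x\notin M$ be a point at which the condition fails. Separating $0$ from $Gx$, we find $w\in E$ and $g_x\in Gx$ with

$$
\langle w,g_x\rangle=\max_{g\in Gx}\langle w,g\rangle=-1.
$$

By local boundedness and closedness, there are $\rho>0$ and $\Gamma\ge1$ such that

$$
-\Gamma\le\langle w,g\rangle\le-\tfrac9{10}\qquad(\|z-x\|\le\rho,\ g\in Gz).
$$

We begin with an estimate used in both cases. Suppose that $F$ and a point $s$ lie within distance $\rho/2$ of $x$. Let $g_s\in Gs$ and $\tau\ge0$ satisfy $\langle s-y,g_s\rangle\le\tau$ for all $y\in F$. Put $q=s+\theta w$, where $0<\theta\|w\|\le\rho/2$. Let

$$
z=\lambda q+(1-\lambda)y\in VI(T(q),G),\qquad y\in F,\quad 0\le\lambda\le1,
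$$

with multiplier $g$. If $\lambda<1$, then $\langle q-z,g\rangle\ge0$ gives $\langle s-y,g\rangle\ge-\theta\langle w,g\rangle$. Since $z-s=\lambda\theta w-(1-\lambda)(s-y)$, monotonicity yields

$$
0\le\langle z-s,g-g_s\rangle\le\theta\langle w,g\rangle-\lambda\theta\langle w,g_s\rangle+\tau .
$$

Therefore

$$
\lambda=1\qquad\text{or}\qquad\lambda\,|\langle w,g_s\rangle|\ge\tfrac9{10}-\tfrac\tau\theta. \tag{4.2}
$$

*Case 1:* (G1) *fails.* Take $e$ and $g_\pm$ as in (G1). Monotonicity gives $\langle e,g_x\rangle=0$. For $0<t<1$, put $s_\pm=x\pm te$ and $h_\pm=(1-t)g_x+tg_\pm$. Since $\langle e,g_\pm-g_x\rangle=0$, every $(v,v^*)\in G$ satisfies

$$
\langle v-s_\pm,v^*-h_\pm\rangle=(1-t)\langle v-x,v^*-g_x\rangle+t\langle v-(x\pm e),v^*-g_\pm\rangle\ge0 .
$$

By maximality, $h_\pm\in Gs_\pm$.

Fix $t$ so small that $t\|e\|\le\rho/2$ and $|\langle w,h_\pm\rangle|\le9/8$. Let $F=[s_-,s_+]$ and $|\cdot|=\|\cdot\|$. Choose $e^*\in E^*$ with $\langle te,e^*\rangle=1$, and put

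$$
U_0=\{z:\langle z-x,e^*\rangle>\tfrac12\},\qquad U_1=\{z:\langle z-x,e^*\rangle<-\tfrac12\}.
$$

For $q=s_\pm+\theta w$, estimate (4.2) with $\tau=0$ gives $\lambda\ge4/5$. Hence every $z\in VI(T(q),G)$ satisfies

$$
\pm\langle z-x,e^*\rangle\ge2\lambda-1-\theta|\langle w,e^*\rangle|>\tfrac12
$$

when $\theta$ is small. Since $d_F(q)\le\theta\|w\|$, we obtain (i). Assertion (ii) and its weak form are clear.

*Case 2:* (G2) *fails.* Take $x_j$ and $g_j$ as in (G2), with $\|x_j-x\|\ge\varepsilon>0$ for all $j$. Fix $t\in\,]0,1[$ with $t\sup_j\|x_j-x\|\le\rho/2$. Put $s_j=x+t(x_j-x)$ and take $h_j\in Gs_j$. By monotonicity,

$$
\limsup_j\langle s_j-x,h_j\rangle\le t\limsup_j\langle x_j-x,g_j\rangle\le0.
$$

Let $E_0$ be the closed linear span of $x$ and the $x_j$. Choose functionals $e_1^*,e_2^*,\dots$ of norm at most one which separate the points of $E_0$, and put

$$
|z|=\frac12\Bigl(\operatorname{dist}(z,E_0)+\sum_{k=1}^\infty2^{-k}|\langle z,e_k^*\rangle|\Bigr).
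$$

This is a norm, $|\cdot|\le\|\cdot\|$, and $|s_j-x|\to0$.

Let $F=\{x\}$ and $0<\theta\|w\|\le\min\{\rho/2,t\varepsilon/2\}$. For large $j$, estimate (4.2) applies to $q=s_j+\theta w$ with $\tau=\theta/10$, and gives $\lambda\ge4/(5\Gamma)$. So every $z\in VI(T(q),G)$ satisfies

$$
\|z-x\|=\lambda\|q-x\|\ge\frac{2t\varepsilon}{5\Gamma}.
$$

Also, $d_F(q)\le|s_j-x|+\theta\|w\|$ can be made arbitrarily small. Thus (i) and (ii) hold with $U_0=U_1=\{z:\|z-x\|>t\varepsilon/(5\Gamma)\}$. □

The next construction lets us move the zero set without changing replies already given. Let $q_n\in E$ and $t_n>0$. Put $d_n=d_{T(q_n)}$, $N_0=E$ and

$$
N_n=\{z\in E:d_k(z)<t_k/2\text{ for }k\le n\}.
$$

Assume that $q_n\in N_{n-1}$ for all $n$. Then $N_n$ is open and convex and contains $T(q_n)$. Define $c_1=1$ and

$$
c_{n+1}=c_n\Bigl(1+\frac{d_F(q_n)}{t_n}\Bigr)^{-2},\qquad
\varphi_n=c_n\bigl(d_n^2-(t_n-d_n)_+^2\bigr),
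$$

$$
f_n=\max\{\varphi_1,\dots,\varphi_{n-1},\,c_nd_n^2\},\qquad f=\max\{0,\ \sup_n\varphi_n\}.
$$

Note that $f_n$ depends only on $q_1,\dots,q_n$ and $t_1,\dots,t_{n-1}$.

**Lemma 4.3.** *The functions $f_n$ and $f$ are nonnegative, continuous and convex, with*

$$
\{f_n=0\}=T(q_n),\qquad\{f=0\}=\bigcap_n\{d_n\le t_n/2\}.
$$

*Let $p$ be a query with center $u$, and let $y$ be its reply point for $f_n$.*

* (i) *If $u\in F$, then $y=u$. If $u\notin T(q_n)$, then $y\notin T(q_n)$.*
* (ii) *If $y\in F$ or $d_n(y)>t_n$, then $p$ has the same reply for $f_n$, for every $f_m$ with $m>n$, and for $f$.*

*Proof.* The function $s\mapsto s^2-(t-s)_+^2$ equals $2ts-t^2$ on $[0,t]$ and $s^2$ on $[t,\infty[$. It is convex and nondecreasing, and it is nonpositive exactly on $[0,t/2]$. This gives convexity and the description of the zero sets. By (4.1),

$$
0\le f_n\le d_F^2,\qquad0\le f\le d_F^2. \tag{4.3}
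$$

So all these functions are continuous.

(i) A point $u\in F$ minimizes both $f_n$ and $p$, so $y=u$. Now suppose that $y\in T(q_n)$. On the neighborhood $N_{n-1}$ of $y$, we have $f_n=c_nd_n^2\le\|\cdot-y\|^2$. Hence $\partial f_n(y)=\{0\}$. Then $0\in\partial p(y)$, that is, $y=u$.

(ii) If $y\in F$, then $y=u$, as just shown. By (4.3), each of the functions returns the point $u$, the subdifferential $\{0\}$ and the value $0$.

On the open set $W_n=\{d_n>t_n\}$, inequality (4.1) gives, for $m>n$,

$$
\varphi_m\le c_md_m^2\le c_{n+1}d_F^2\le c_nd_n^2=\varphi_n .
$$

Thus $f_m=f=f_n$ on $W_n$. Values and subdifferentials are local, and a local minimizer of a convex function is global. So the replies agree when $y\in W_n$. □

**Theorem 4.4.** *Let $\dim E\ge3$, and suppose that* (G1) *or* (G2) *fails. For every randomized method, there is a continuous convex function $f\ge0$ such that $\{f=0\}$ is a point, a segment or a triangle, and such that the method does not converge strongly to a point of $VI(\{f=0\},G)$ with probability one. If* (G1) *fails, the same holds for weak convergence.*

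*Proof.* Suppose that a method succeeds almost surely on all these inputs. Take $F$, $|\cdot|$, $U_0$ and $U_1$ from Lemma 4.2. We choose nonrandom sequences $\{q_n\}$ and $\{t_n\}$ and apply Lemma 4.3.

*Step 1: every nonempty open set contains uncountably many points $q$ for which the sets $T(q)\setminus F$ are pairwise disjoint.*

Fix $x\in F$ and let $L=\operatorname{span}(F-x)$. Then $\dim E/L\ge2$. If $q-x\notin L$, the image of $(T(q)\setminus F)-x$ in $E/L$ lies on the open ray through the image of $q-x$. The quotient mapping is open, and a nonempty open subset of $E/L$ meets uncountably many such rays. This proves the claim.

*Step 2: the choice of $q_n$ and $t_n$.*

Write $y_n$ and $x_n$ for the $n$th reply point and output in the run on $f_n$. Let $\Omega_0$ be the whole probability space, and put

$$
\Omega_n=\Omega_{n-1}\cap\{y_n\in F\text{ or }d_n(y_n)>t_n\}.
$$

Lemma 4.3 (ii) and induction give the following property.

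$(*)$ On $\Omega_n$, the first $n$ replies and outputs, and the first $n+1$ queries, are the same for $f_n$, for all later $f_m$, and for $f$.

Suppose that the choices have been made up to step $n-1$. Let $u_n$ be the center of the $n$th query in the run on $f_{n-1}$; the center $u_1$ does not depend on the input. Let $O_n$ be a nonempty open subset of $N_{n-1}$, to be specified in Step 3. By Step 1, there is $q_n\in O_n$ with

$$
\Pr\bigl(u_n\in T(q_n)\setminus F\bigr)=0 .
$$

This defines $f_n$. By $(*)$, the $n$th query in the run on $f_n$ also has center $u_n$ on $\Omega_{n-1}$. By Lemma 4.3 (i), we have $y_n\in F$ or $d_n(y_n)>0$ almost surely on $\Omega_{n-1}$. So we can choose $t_n\in\,]0,1/n]$ with $\Pr(\Omega_{n-1}\setminus\Omega_n)\le2^{-n-3}$. Consequently,

$$
\Pr(\Omega_n)\ge7/8\qquad(n\in\mathbb N). \tag{4.4}
$$

*Step 3: the choice of $O_n$.*

We group the steps into phases $j=1,2,\dots$. Suppose that phase $j$ begins at step $n$, and let $i\in\{0,1\}$ be the parity of $j$. The set $N_{n-1}$ contains all points at which $d_F$ is small enough. By Lemmas 4.1 and 4.2, there is an open ball $B_j$ such that every $q$ in its closure satisfies

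$$
q\in N_{n-1},\qquad d_F(q)<1/j,\qquad VI(T(q),G)\subset U_i. \tag{4.5}
$$

Put $O_n=B_j$. At each later step $m$ of this phase, put

$$
O_m=B_j\cap N_{m-1}\cap\{q:\|q-q_{m-1}\|<2^{-m}\}.
$$

This open set contains $q_{m-1}$. The phase ends at its first step $m$ for which

$$
\Pr\bigl(\Omega_m\cap\{x_m\in U_i\}\bigr)>3/4. \tag{4.6}
$$

*Step 4: every phase ends.*

Suppose that phase $j$ never ends. Then $q_m\to q_\infty\in\overline{B_j}$. For each $k$, we have $d_k(q_\infty)\le t_k/2$, so $f$ vanishes on $T(q_\infty)$. Conversely, $f(z)=0$ implies

$$
d_{T(q_\infty)}(z)\le t_k/2+\|q_k-q_\infty\|\to0 .
$$

Thus $\{f=0\}=T(q_\infty)$. By hypothesis and (4.5), the outputs of the run on $f$ almost surely lie in $U_i$ from some step on. So the probability that its $m$th output lies in $U_i$ tends to $1$. By $(*)$ and (4.4), inequality (4.6) holds for large $m$, a contradiction.

*Step 5: conclusion.*

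There are infinitely many phases, so $d_F(q_n)\to0$. The function $f$ vanishes on $F$. If $f(z)=0$, then (4.1) gives $d_F(z)\le t_n/2+d_F(q_n)\to0$. Hence $\{f=0\}=F$.

By $(*)$ and (4.6), for each $i\in\{0,1\}$ there are infinitely many $m$ at which the $m$th output of the run on $f$ lies in $U_i$ with probability greater than $3/4$. So the outputs visit $U_i$ infinitely often with probability at least $3/4$. They visit both sets infinitely often with probability at least $1/2$. By Lemma 4.2 (ii), the method fails on this event, a contradiction.

If (G1) fails, Steps 4 and 5 apply to weak convergence as well, by the last assertion of Lemma 4.2. □

*Proof of Theorem 1.2.* Corollary 3.4 shows that (i) implies (ii), and (ii) clearly implies (iii). The remaining assertions follow from Theorem 4.4. □

## 5. Universality theorem for inexact resolvents

We now consider selections which need not come from a variational inequality. In this section, $E$ is separable and normed as in Section 3. Fix a nonempty bounded closed convex set $X$, and let $\mathcal C$ be the family of its nonempty closed convex subsets.

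A *hereditary selection problem* assigns to each $C\in\mathcal C$ a set $S(C)\subset C$ such that

$$
S(C)\cap C'\subset S(C')\qquad\text{if }C'\in\mathcal C\text{ and } C'\subset C. \tag{5.1}
$$

Examples are the minimizers of an arbitrary function, the Pareto points of a vector function, and the solutions of an equilibrium problem.

An *inexact method* is a deterministic method which attaches to each query $p$ a tolerance $\varepsilon>0$ of its own choice. Its reply is any pair $(y,a)$ with $-a\in\partial p(y)$ and $\operatorname{dist}(a,Ay)\le\varepsilon$, or the information that there is none. It *solves* $S$ if its outputs converge strongly to a point of $S(A^{-1}0)$ for every maximal monotone $A$ with $A^{-1}0\in\mathcal C$ and all such replies.

**Theorem 5.1.** *For a hereditary selection problem $S$, the following are equivalent.*

* (i) *Some inexact method solves $S$.*
* (ii) *There are points $\sigma(C)\in S(C)$, $C\in\mathcal C$, such that $\sigma(C_n)\to\sigma(\bigcap_nC_n)$ for every decreasing sequence $\{C_n\}$ in $\mathcal C$.*
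* (iii) *There are points $\sigma(C)\in C$, $C\in\mathcal C$, such that $S$ is solved by the shrinking method* (3.1) *with outputs*
$$
u_n\in\{y\in C_n:\|y-\sigma(C_n)\|\le\delta_n\},
$$
*for all parameters as in Section 3 and all $\delta_n\ge0$ with $\delta_n\to0$.*

*Proof.* Assume (ii), and put $C=\bigcap_nC_n$ for the sets (3.1). Then $u_n\to\sigma(C)\in S(C)$. By Lemma 3.1, $\sigma(C)\in A^{-1}0\subset C$. Now (5.1) gives (iii). Clearly (iii) implies (i). It remains to deduce (ii) from (i).

*Step 1: reduction to words.*

Let $\mathcal H=\{\ell^1,\ell^2,\dots\}$ consist of the affine functions $\langle\cdot,e^*\rangle-\alpha$, where $\alpha$ is rational and $e^*$ runs through a countable dense subset of the unit ball of $E^*$. Put

$$
\mathcal H(C)=\{\ell\in\mathcal H:\max\nolimits_C\ell<0\}.
$$

By separation, $C=\{z\in X:\ell(z)\le0\text{ for all }\ell\in\mathcal H(C)\}$. If $C_n$ decreases to $C$, then $\mathcal H(C_n)$ increases to $\mathcal H(C)$. Indeed, for $\ell\in\mathcal H(C)$, the weakly compact sets $C_n\cap\{\ell\ge0\}$ have empty intersection, so one of them is empty.

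Let $\ell_1,\ell_2,\dots$ list all of $\mathcal H(C)$, with repetitions allowed. Put

$$
\psi_N=\operatorname{dist}(\cdot,X)+\sum_{k\le N}2^{-k}(\ell_k)_+,\qquad\psi=\lim_N\psi_N.
$$

The limit is finite, since $\ell_k\le\operatorname{dist}(\cdot,C)$, and the set of minimizers of $\psi$ is $C$. The function $\psi-\psi_N$ is convex and $2^{-N}$-Lipschitz. Hence a pair $(y,a)$ with $a\in\partial\psi_N(y)$ and $-a\in\partial p(y)$ is a reply for $\partial\psi$ with tolerance $2^{-N}$. Fix one such pair for each $p$ and each finite word $(\ell_1,\dots,\ell_N)$.

Run the method, answering its $n$th query by the pair for $\psi_{N_n}$. Here $N_0=0$, and $N_n$ is the least integer greater than $N_{n-1}$ with $2^{-N_n}$ at most the requested tolerance. For a word $s=(\ell_1,\dots,\ell_m)$, let $\Phi(s)$ be the last output obtained with $N_n\le m$, or $0$ if there is none. This depends only on $s$. By (i), along every list of $\mathcal H(C)$, the points $\Phi(\ell_1,\dots,\ell_m)$ converge to a point of $S(C)$.

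*Step 2: locking words.*

Call a word $s$ over $\mathcal H(C)$ *$(C,k)$-locking* if $\|\Phi(s')-\Phi(s)\|\le2^{-k}$ for all extensions $s'$ of $s$ over $\mathcal H(C)$.

Every word over $\mathcal H(C)$ has a $(C,k)$-locking extension. Otherwise we could alternately append the next member of $\mathcal H(C)$ and extend the word so that $\Phi$ moves by more than $2^{-k}$. This would produce a list of $\mathcal H(C)$ along which $\Phi$ diverges.

Arrange all finite words over $\mathcal H$ in one sequence, and let $s_0(C)$ be the empty word. Form $s_k'(C)$ by appending to $s_{k-1}(C)$, in order, those of $\ell^1,\dots,\ell^k$ which belong to $\mathcal H(C)$. Let $s_k(C)$ be the first $(C,k)$-locking extension of $s'_k(C)$.

These words are initial segments of a list of $\mathcal H(C)$. Therefore $\sigma(C)=\lim_k\Phi(s_k(C))$ exists, belongs to $S(C)$, and satisfies

$$
\|\sigma(C)-\Phi(s_k(C))\|\le2^{-k}. \tag{5.2}
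$$

*Step 3: continuity.*

Let $C_n$ decrease to $C$. We show by induction on $k$ that $s_k(C_n)=s_k(C)$ for large $n$.

The induction hypothesis and Step 1 give $s'_k(C_n)=s'_k(C)$ for large $n$. The word $s_k(C)$ is over $\mathcal H(C_n)$ for large $n$, and it is then $(C_n,k)$-locking because $\mathcal H(C_n)\subset\mathcal H(C)$.

Consider one of the finitely many earlier words extending $s'_k(C)$. If it is not over $\mathcal H(C)$, it is not over any $\mathcal H(C_n)$. Otherwise, some finite extension over $\mathcal H(C)$ shows that it is not $(C,k)$-locking. For large $n$, this extension is over $\mathcal H(C_n)$, so the word is not $(C_n,k)$-locking either. This completes the induction.

By (5.2), $\limsup_n\|\sigma(C_n)-\sigma(C)\|\le2^{1-k}$ for every $k$. This proves (ii). □

## 6. Applications

We first apply Theorem 1.2 to the simple bilevel problem.

**Corollary 6.1.** *Let $E$ be reflexive with $\dim E\ge3$, and let $\omega:E\to\mathbb R$ be continuous and convex. Then the following are equivalent.*

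* (i) *Some deterministic or randomized method converges strongly, almost surely, to a minimizer of $\omega$ over $A^{-1}0$, for every maximal monotone $A$ for which such a minimizer exists.*
* (ii) *Every $x$ with $\omega(x)>\inf\omega$ has the following two properties: it is not the midpoint of a nondegenerate segment on which $\omega$ is constant; and $x_j\rightharpoonup x$, $\omega(x_j)\to\omega(x)$ imply $x_j\to x$.*

*Proof.* Let $G=\partial\omega$. Then $VI(C,G)$ is the set of minimizers of $\omega$ over $C$, and $x\notin M$ means $\omega(x)>\inf\omega$.

If (G1) fails at $x$, the subgradient inequality gives $\omega(x\pm e)\le\omega(x)$. So $\omega$ is constant on $[x-e,x+e]$. Conversely, if $\omega$ is constant on $[x-2e,x+2e]$, every subgradient at $x\pm e$ vanishes on $e$. Thus (G1) is the first property.

For a sequence as in (G2), we have $\omega(x_j)\le\omega(x)+\langle x_j-x,g_j\rangle$. By weak lower semicontinuity, $\omega(x_j)\to\omega(x)$. So the second property implies (G2).

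Conversely, let $x_j\rightharpoonup x$ and $\omega(x_j)\to\omega(x)$. Put $m_j=(x+x_j)/2$ and take $g_j\in\partial\omega(m_j)$. Then

$$
\limsup_j\langle m_j-x,g_j\rangle\le\limsup_j\bigl(\omega(x_j)-\omega(m_j)\bigr)\le0.
$$

So (G2) gives $m_j\to x$, and hence $x_j\to x$. Now apply Theorem 1.2. □

Taking $\omega=\|\cdot-x_0\|$, we obtain a converse of Theorem 1.1 which is valid for all methods.

**Corollary 6.2.** *Let $E$ be reflexive with $\dim E\ge3$, and let $x_0\in E$. Some method converges strongly to a zero nearest to $x_0$, for every maximal monotone operator with a zero, if and only if $E$ is strictly convex and has the Kadec–Klee property.*

Reflexivity cannot be omitted, for a simpler reason. In a nonreflexive space, James's theorem [11] gives a functional $e^*$ which does not attain its norm. Then the function $|\langle\cdot-x_0,e^*\rangle-1|$ has no minimizer nearest to $x_0$.

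In a Hilbert space, smoothness of the lower level function does not help.

**Corollary 6.3.** *Let $E$ be a Hilbert space with $\dim E\ge3$, and suppose that* (G1) *or* (G2) *fails. No randomized method using values, gradients and proximal points converges strongly to a point of $VI(\operatorname{argmin}h,G)$, almost surely, for all convex $h$ with $1$-Lipschitz gradient and a nonempty compact set of minimizers. If* (G1) *fails, weak convergence is also impossible.*

*Proof.* For $f$ as in Theorem 4.4, let $h(x)=\min_y\{f(y)+\frac12\|x-y\|^2\}$ be its Moreau envelope. It is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $f$. Given $u\in E$ and $r\ge0$, put $y=\operatorname{prox}_{(1+r)f}u$ and $y'=(u+ry)/(1+r)$. Then $y=\operatorname{prox}_fy'$, and

$$
y'=\operatorname{prox}_{rh}u,\qquad\nabla h(y')=y'-y,\qquad h(y')=f(y)+\tfrac12\|y'-y\|^2.
$$

The case $r=0$ is evaluation at $u$. So each query to $h$ can be answered with one query to $f$. Measurability is preserved because $y$ is a continuous function of $y'$. A method for $h$ would therefore contradict Theorem 4.4. □

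## 7. Examples

**Example 7.1.** On $\mathbb R^d$ with $d\ge3$, condition (G1) fails for the subdifferentials of the $\ell^1$ norm, the $\ell^\infty$ norm and every nonzero linear function. By Corollary 6.3, no method converges for all smooth convex lower level functions with one of these upper level objectives. This is consistent with [6, 18]: the distance to the solution set can tend to zero while the sequence oscillates.

**Example 7.2.** Let $L$ be a compact injective operator on $\ell^2$, and let $\omega(x)=\|Lx\|^2$. This function is smooth and strictly convex, so the bilevel problem has at most one solution. For an orthonormal sequence $\{e_j\}$, we have $x+e_j\rightharpoonup x$ and $\omega(x+e_j)\to\omega(x)$. Thus (G2) fails, and no method converges strongly on all inputs.

**Example 7.3.** The function $\omega(\xi)=\xi_1^2+\xi_2^2+\xi_3$ on $\mathbb R^3$ is neither strictly convex nor bounded below. It is not constant on any nondegenerate segment. So the method of Corollary 3.4 converges whenever a solution exists.

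In the plane, exact resolvents give more information than they do in higher dimensions.

**Proposition 7.4.** *Let $E=\mathbb R^2$. For every maximal monotone $G$ with $D(G)=E$, there is a deterministic method which converges to a point of $VI(A^{-1}0,G)$ for every maximal monotone $A$ with a nonempty bounded zero set.*

*Proof.* Use the Euclidean norm and put $Z=A^{-1}0$. For a dense sequence $\{v_n\}$, let $y_n=P_1v_n$ and

$$
C_n=\{z:\langle y_k-z,v_k-y_k\rangle\ge0\text{ for }k\le n\},\qquad Y_n=\{v_k:k\le n,\ y_k=v_k\}.
$$

Then $Y_n\subset Z\subset C_n$. If $z\in\bigcap_nC_n$, then $\|v_k-P_1v_k\|\le\|v_k-z\|$ for all $k$, and continuity of $P_1$ gives $z\in Z$. So $C_n$ decreases to $Z$. By convexity, $C_n$ is compact for large $n$. Until then, the output is arbitrary.

*First rule.* If $Y_n$ is not contained in a line, output the point of least norm in

$$
K_n=\{z\in C_n:\langle v-z,g_v\rangle\ge0\text{ for }v\in Y_n\},
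$$

where $g_v\in Gv$ is fixed for each $v$.

This rule applies for all large $n$ if $Z$ has interior, and never otherwise. In the former case, $\bigcup_nY_n$ is dense in $Z$. The sets $K_n$ contain $VI(Z,G)$ by monotonicity, and the outputs converge to a point $z\in\bigcap_nK_n$.

Let $z'\in Z$ and $0<t\le1$. Approximating $z+t(z'-z)$ by points of $\bigcup_nY_n$, we find $g\in G(z+t(z'-z))$ with $\langle z'-z,g\rangle\ge0$. Letting $t\to0$, we find such a $g$ in $Gz$. The minimax theorem gives one $g\in Gz$ valid for all $z'$. Hence $z\in VI(Z,G)$.

*Second rule.* Suppose that $Y_n$ is contained in a line. If $C_n$ is a point, output it. Otherwise, let $\lambda_n$ be the largest number $2^k$, $k\in\mathbb Z$, not exceeding $\operatorname{diam}C_n$. Let $I_n$ be the set of $z\in C_n$ for which some $g\in Gz$ is orthogonal to some segment of length $\lambda_n$ in $C_n$. Output the point of least norm in $\operatorname{conv}I_n$ if $I_n\ne\emptyset$, and any point of $VI(C_n,G)$ otherwise.

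If $Z$ is a point, the outputs converge to it because they lie in $C_n$. Let $Z$ be a nondegenerate segment with direction $e$. Then $\lambda_n$ is eventually a constant, which is at most $\operatorname{diam}Z$. From then on, the compact sets $I_n$ decrease to

$$
I=\{z\in Z:\langle e,g\rangle=0\text{ for some }g\in Gz\}\subset VI(Z,G).
$$

If $I\ne\emptyset$, the outputs converge to a point of $\bigcap_n\operatorname{conv}I_n=\operatorname{conv}I\subset VI(Z,G)$. If $I=\emptyset$, then $I_n$ is eventually empty, and $VI(Z,G)$ is a single point by (2.2). By the closedness of $G$, every cluster point of the outputs is this point. □

**Remark 7.5.** Proposition 7.4 shows that Theorem 4.4 is false in dimension two. It also shows that Theorem 5.1 does not extend to methods with exact replies. Let $X\subset\mathbb R^2$ be the closed disc of radius $2$ about the origin, and let $S(C)$ be the set of minimizers of $\xi_2$ over $C$. Put

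$$
q_j=((-1)^j,-1/j),\qquad C_n=\overline{\operatorname{conv}}\{q_j:j\ge n\}.
$$

Then $S(C_n)=\{q_n\}$ does not converge. By Theorem 5.1, no inexact method solves $S$, although an exact one does.

## 8. Conclusions

For an everywhere defined maximal monotone $G$ on a reflexive space of dimension at least three, conditions (G1) and (G2) decide whether the hierarchical zero point problem has a strongly convergent method. When they hold, the shrinking projection method with allowable ranges and restarts is such a method. When they fail, exact resolvents, memory and randomization do not help. In particular, the strict convexity and the Kadec–Klee property in Theorem 1.1 are required by the problem itself.

For general hereditary selection problems, we proved universality of the shrinking method in separable spaces, for inexact replies and zero sets in a fixed bounded set. The selection $\sigma$ obtained there is not explicit. It would be useful to describe it for concrete problems, and to extend Theorem 1.2 to operators $G$ whose domain is a proper subset of $E$.
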